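\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\lw}{\underline{w}}
\newcommand{\lv}{\underline{v}}
\newcommand{\uw}{\overline{w}}
\newcommand{\uv}{\overline{v}}
\newcommand{\us}{\overline{s}}

\title{The Distributionally Robust Riccati Recursion:\\
A Short Contraction Proof, a Counterexample,\\
and Convergence for Small Radii}
\author{Claude}
\date{Autonomous unpublished manuscript}

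\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Jang, Hakobyan and Yang for their
Wasserstein distributionally robust Kalman filter. It concerns observable
time-invariant systems with nondegenerate Gaussian nominal laws, and it makes two
assertions for arbitrary ambiguity radii: the $N$-step Riccati maps built from the
least-favorable noise covariances contract uniformly in Thompson's metric, and
consequently the covariance recursion converges to a unique fixed point.
We prove the first assertion in full, with a constant no larger than the original
one, by completing a single square. The second assertion is false. We give a
three-state system whose gain never settles and whose recursion has at least three
fixed points. We then prove convergence and uniqueness under an explicit smallness
condition on the radii. Even under that condition the limit need not solve the
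stationary semidefinite program (SDP) proposed for computing it. The gain given by
that SDP is nevertheless minimax for the long-run average error, provided the
noises are independent and keep their nominal means.
\end{abstract}

\section{Introduction}

A Kalman filter needs noise covariances, and these are seldom known exactly.
Distributionally robust filters allow for this by letting an adversary pick the
noise laws near a nominal model. With Wasserstein neighborhoods, the adversary may
act on one estimation step at a time~\cite{SNKM,NSKM} or on the whole
horizon~\cite{KHMH,AHK}. The distributionally robust Kalman filter (DRKF) of Jang,
Hakobyan and Yang~\cite{JHY} is of the first kind. At every step it uses the
process and measurement noise covariances that maximize the current posterior
error.

The steady-state theory of this filter rests on~\cite[Thm.~3]{JHY}. That theorem
asserts, for all radii, that
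\begin{enumerate}
\item[(a)] for $N$ at least the state dimension, the $N$-step Riccati maps along
the trajectory contract Thompson's metric by an explicit factor $\bar\xi_N<1$;
\item[(b)] consequently, the covariance converges to a unique fixed point and the
gain converges.
\end{enumerate}
A corollary~\cite[Cor.~3]{JHY} identifies the limit with the solution of one
stationary SDP.

Contraction of Riccati maps goes back to Bougerol~\cite{Bou}. For Thompson's metric
it was obtained through symplectic semigroups~\cite{LW,LaL,LeL}, and~\cite{JHY}
imports it from Lee and Lim~\cite{LeL}. Gaubert and Qu~\cite{GQ}, building on
Nussbaum~\cite{Nus}, recovered it from a general formula for Lipschitz constants of
order-preserving maps, applied to generalized Riccati operators. Theirs is the
argument closest to ours, and the idea of differentiating along rays comes from
there. Levy and Zorzi~\cite{LZ} and Zorzi~\cite{Zor} used $N$-step contraction to
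prove convergence of risk-sensitive and divergence-based filters when the
robustness parameter is small.

Our aim is a simpler proof of~\cite[Thm.~3]{JHY}. We achieve it for (a). We do not
prove (b) as stated, because it is false. The results, all under the assumptions
of~\cite[Thm.~3]{JHY}, are the following.

\begin{itemize}
\item \textbf{A short proof of (a), for all radii.}
Along a ray, the Riccati map is an affine image of a solution of the logistic
equation $\dot U=U-U^2$. Completing the square gives the contraction factor
(Theorem~\ref{thm:contr}). No contraction theorem or Lipschitz formula is quoted.

\item \textbf{A counterexample to (b).}
For a three-state shift register with one output, the first entry of the gain is at
most $1/2$ at odd times and at least $2/3$ at even times $t\ge2$. The recursion has
at least three fixed points (Theorem~\ref{thm:counter}).

\item \textbf{A proof of (b) for small radii.}
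Under an explicit and conservative bound on the radii, the recursion converges
geometrically to a unique fixed point (Theorem~\ref{thm:conv}).

\item \textbf{The role of the stationary SDP.}
In the same example no fixed point solves the SDP, however small the positive
process-noise radius is. The SDP instead solves the long-run average minimax
problem for independent noises with nominal means (Proposition~\ref{prop:opt}).
\end{itemize}

Sections~\ref{sec:setup} and~\ref{sec:drkf} describe the model and the filter.
Section~\ref{sec:theory} states the positive results and Section~\ref{sec:example}
the counterexample. Proofs are in the appendices. None of them relies on a result
of~\cite{JHY}.

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Notation.}
We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the spectral norm and
$\|\cdot\|_F$ for the Frobenius norm. For $Y,Y'\succ0$, let $D(Y,Y')$ be the least
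$\delta\ge0$ such that $Y\preceq(1+\delta)Y'$ and $Y'\preceq(1+\delta)Y$.
Thompson's metric is $d_T=\log(1+D)$.

\subsection{The System and the Kalman Update}

The state $x_t\in\mathbb{R}^n$ and the output $y_t$ obey
\[
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\]
where $x_0,w_0,v_0,w_1,v_1,\dots$ are independent. The next assumption collects
those of~\cite[Thm.~3]{JHY} and is in force throughout.

\begin{assumption}\label{ass}
The pair $(A,C)$ is observable. The nominal laws of $x_0$, $w_t$, $v_t$ are Gaussian
and do not depend on $t$. Their covariances $\hat S_0,\hat W,\hat V$ are positive
definite.
\end{assumption}

A prior covariance $S\succ0$ and a measurement noise covariance $V\succ0$ determine
the posterior covariance $P$, the gain $K$ and the matrix $G=I-KC$ through
\begin{equation}\label{eq:kalman}
P=\Psi(S,V):=(S^{-1}+C^\top V^{-1}C)^{-1},\qquad K=PC^\top V^{-1},\qquad G=PS^{-1}.
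\end{equation}
Neither $G$ nor $K$ is zero, because $C\ne0$. The map $\Psi$ is order-preserving
and positively homogeneous in $(S,V)$. Differentiation of~\eqref{eq:kalman} and the
optimality of the Kalman gain give, respectively,
\begin{equation}\label{eq:joseph}
d\Psi=G\,dS\,G^\top+K\,dV\,K^\top,\qquad
\Psi(S',V')\preceq GS'G^\top+KV'K^\top,
\end{equation}
with equality at $(S',V')=(S,V)$.

\subsection{Ambiguity Sets}

The laws of $x_0,w_t,v_t$ range over type-2 Wasserstein balls of radii
$\theta_0,\theta_w,\theta_v\ge0$ around the nominal laws. By~\cite{Gel}, a law
within distance $\theta$ of a Gaussian with covariance $\hat Y$ has its covariance
in
\[
\Ball(\hat Y,\theta)=\bigl\{Y\succeq0:\
\Tr[Y+\hat Y-2(\hat Y^{1/2}Y\hat Y^{1/2})^{1/2}]\le\theta^2\bigr\},
\]
and each member of this set is the covariance of a Gaussian in the Wasserstein ball
with the nominal mean. The set is convex, since the trace of the square root is
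concave. The trace above is the minimum of $\|Y^{1/2}O-\hat Y^{1/2}\|_F^2$ over
orthogonal $O$~\cite[Thm.~1]{BJL}, so
\begin{equation}\label{eq:factor}
\Ball(\hat Y,\theta)=\{ZZ^\top:\ \|Z-\hat Y^{1/2}\|_F\le\theta\}.
\end{equation}
Put $\lw=\lambda_{\min}(\hat W)$ and $\uw=(\|\hat W\|^{1/2}+\theta_w)^2$, and define
$\lv,\uv$ in the same way. The covariance pairs admitted in~\cite{JHY} form the
compact convex set
\[
\cA=\{(W,V)\in\Ball(\hat W,\theta_w)\times\Ball(\hat V,\theta_v):\
W\succeq\lw I,\ V\succeq\lv I\}.
\]
By~\eqref{eq:factor}, each of them satisfies
\begin{equation}\label{eq:tube}
\lw I\preceq W\preceq\uw I,\qquad \lv I\preceq V\preceq\uv I.
\end{equation}

\section{The Distributionally Robust Kalman Filters}\label{sec:drkf}

\subsection{The Time-Varying Filter}

For $t\ge1$, the covariance recursion of the DRKF is
\begin{equation}\label{eq:rec}
\begin{gathered}
(W_{t-1},V_t)\in\operatorname*{arg\,max}_{(W,V)\in\cA}\
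\Tr\Psi(AP_{t-1}A^\top+W,\,V),\\
S_t=AP_{t-1}A^\top+W_{t-1},\qquad P_t=\Psi(S_t,V_t).
\end{gathered}
\end{equation}
The matrices $K_t,G_t$ come from $(S_t,V_t)$ by~\eqref{eq:kalman}. Stage $0$ has the
same form, with $AP_{t-1}A^\top$ replaced by $0$ and $(\hat W,\theta_w)$ by
$(\hat S_0,\theta_0)$. Our $S_t,P_t,W_t,V_t$ are the matrices
$\Sigma^-_{x,t},\Sigma_{x,t},\Sigma^*_{w,t},\Sigma^*_{v,t}$ of~\cite{JHY}. An
\emph{orbit} is a solution of~\eqref{eq:rec} from any $P_0\succeq0$, and a
\emph{fixed point} is a constant orbit.

The form of the maximizers is known from~\cite{SNKM,NSKM}. We record it in two
lemmas, which are not needed for Theorem~\ref{thm:contr}.

\begin{lemma}\label{lem:linear}
Let $\hat Y\succ0$, $H\succeq0$ and $H\ne0$. Then $\Tr[HY]$ has exactly one
maximizer over $\Ball(\hat Y,\theta)$. It is $Y=ZZ^\top$, where
\begin{equation}\label{eq:response}
Z=(I-\mu H)^{-1}\hat Y^{1/2},\qquad \|Z-\hat Y^{1/2}\|_F=\theta,\qquad
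0\le\mu<1/\|H\|.
\end{equation}
Moreover, $Y\succeq\lambda_{\min}(\hat Y)I$.
\end{lemma}

\begin{lemma}\label{lem:stage}
The maximizer in~\eqref{eq:rec} is unique. Its components $W_{t-1}$ and $V_t$ are
given by Lemma~\ref{lem:linear} with $H=G_t^\top G_t$ and $H=K_t^\top K_t$,
respectively. The same holds for $(S_0,V_0)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:stage}.

\begin{remark}\label{rem:means}
Fix a Gaussian posterior at time $t-1$, and suppose the adversary keeps the nominal
means. By Lemma~\ref{lem:stage}, the update with gain $K_t$ has mean-square error at
most $\Tr P_t$ under all such laws. Under the Gaussian laws with covariances
$(W_{t-1},V_t)$ it is the conditional mean and has error $\Tr P_t$. Hence it is
minimax.

The restriction on the means, which is absent from~\cite[Lemma~1 and Thm.~1]{JHY},
cannot be dropped. Take a scalar stage $0$ with $C=1$, standard normal nominal laws,
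$\theta_0=9$ and $\theta_v=19$. Then $S_0=100$, $V_0=400$ and $K_0=1/5$. Shifting
the two means by $9$ and $-19$ gives this estimator a bias of $11$, so its error
exceeds $121$. The estimator $0$ has error at most $100$. A related effect in
control is described in~\cite{SLDDT}. This issue does not affect the covariance
recursion~\eqref{eq:rec}.
\end{remark}

\subsection{The Steady-State Filter}

After Schur complements are taken and auxiliary variables are eliminated, the
stationary SDP of~\cite{JHY} reads
\begin{equation}\label{eq:sdp}
\max\bigl\{\Tr P:\ 0\preceq P\preceq\Psi(APA^\top+W,V),\ (W,V)\in\cA\bigr\}.
\end{equation}
Given a solution $(P^*,W^*,V^*)$, the steady-state filter runs the Kalman mean
recursion with the nominal means and the constant gain $K^*$ determined by
$(AP^*A^\top+W^*,V^*)$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Contraction}

We first recall the $N$-step maps of~\cite{JHY}, whose construction is taken
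from~\cite{LZ}. Fix $N\ge n$ and set
\[
\cR=[\,I,\ A,\ \dots,\ A^{N-1}\,],\qquad
\cO=[\,(CA^{N-1})^\top,\ \dots,\ C^\top\,]^\top .
\]
Let $\cH$ be the $N\times N$ block matrix with blocks $CA^{j-i-1}$ for $j>i$ and
zero blocks elsewhere. For a starting time $t$, put
$\mathbf W=\diag(W_{t+N-1},\dots,W_t)$ and $\mathbf V=\diag(V_{t+N-1},\dots,V_t)$,
and define
\begin{gather*}
\Gamma=\cH\mathbf W\cH^\top+\mathbf V,\qquad
\cG=\mathbf W\cH^\top\Gamma^{-1},\qquad
\alpha=A^N-\cR\cG\cO,\\
\Omega=\cO^\top\Gamma^{-1}\cO,\qquad
L=\cR(\mathbf W^{-1}+\cH^\top\mathbf V^{-1}\cH)^{-1}\cR^\top .
\end{gather*}
With these noise covariances held fixed, $N$ Kalman steps send a prior covariance
$Q\succ0$ to
\begin{equation}\label{eq:block}
r_t(Q)=\alpha(Q^{-1}+\Omega)^{-1}\alpha^\top+L .
\end{equation}
To see this, stack the Gaussian noises and the outputs as
$\mathbf w,\mathbf v,\mathbf y$, and let $\mathbf u=\cH\mathbf w+\mathbf v$. Then
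$\mathbf y=\cO x_t+\mathbf u$ and
$x_{t+N}=\alpha x_t+\cR\cG\mathbf y+\cR(\mathbf w-\cG\mathbf u)$. The last term has
covariance $L$ and is independent of $(x_t,\mathbf y)$, so conditioning on
$\mathbf y$ gives~\eqref{eq:block}. The downsampled maps of~\cite{JHY} are
$r_0,r_N,r_{2N},\dots$.

Define the increasing function $\xi(m)=m/(1+\sqrt{1+m})^2\in[0,1)$ and the constants
\[
\beta=\frac{\uv+\uw\|\cH\|^2}{\sigma_{\min}(\cO)^2}
\Bigl(\|A^N\|+\frac{\uw}{\lv}\|\cR\|\|\cH\|\|\cO\|\Bigr)^2,\qquad
\kappa_N=\beta\Bigl(\frac1{\lw}+\frac{\|\cH\|^2}{\lv}\Bigr).
\]
The factor in assertion (a) is $\bar\xi_N=\xi(\kappa_N)$.

\begin{theorem}\label{thm:contr}
Let Assumption~\ref{ass} hold, let $N\ge n$, and let the radii be arbitrary.
Whenever the noise covariances in~\eqref{eq:block} satisfy~\eqref{eq:tube}, as those
of the DRKF do,
\[
d_T\bigl(r_t(Q),r_t(Q')\bigr)\le\xi(m_t)\,d_T(Q,Q')\qquad\text{for all }Q,Q'\succ0,
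\]
where $m_t=\|L^{-1/2}\alpha\Omega^{-1/2}\|^2\le\beta/\lw\le\kappa_N$. In particular
$\xi(m_t)\le\bar\xi_N<1$, and $\xi(m_t)\le\rho$ for every $\rho\in(0,1)$ with
$\kappa_N\le4\rho/(1-\rho)^2$.
\end{theorem}

See Appendix~\ref{app:contr} for the proof.

\subsection{Convergence}

The passage from (a) to (b) in~\cite{JHY} identifies $r_t$ with the $N$-fold iterate
of the robust recursion. The two maps agree at $S_t$, but they need not agree
elsewhere, because a different starting point makes the adversary choose different
noise covariances. One must therefore also control the adversary's response.

The proof of Theorem~\ref{thm:contr} gives $\|\alpha\|^2\|\Omega^{-1}\|\le\beta$.
Since $S_{t+N}=r_t(S_t)\preceq\alpha\Omega^{-1}\alpha^\top+L$, every orbit satisfies
\begin{equation}\label{eq:sbar}
\lw I\preceq S_t\preceq\us I\quad(t>N),\qquad\us:=\beta+\uw\|\cR\|^2 .
\end{equation}
So for $t>N$ the condition numbers of $S_t$, $P_t$ and $V_t$ are at most
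\[
\chi=\max\Bigl\{\us\Bigl(\frac1{\lw}+\frac{\|C\|^2}{\lv}\Bigr),\ \frac{\uv}{\lv}\Bigr\}.
\]
Set
\[
\vartheta=\max\Bigl\{\frac{\theta_w}{\sqrt{\lw}},\frac{\theta_v}{\sqrt{\lv}}\Bigr\},
\qquad \ell=18\,\chi^{3/2}\vartheta,\qquad \eta=\lw/\us\in(0,1].
\]
The constant $\chi$ stays bounded as the radii decrease, so $\ell<1$ for all
sufficiently small $\theta_w,\theta_v$. We have not tried to optimize this condition.

\begin{lemma}\label{lem:sens}
Suppose $\ell<1$. Consider two orbits, one marked with primes, and put
$\delta_t=D(S_t,S_t')$. For $t>N$,
\[
D(P_t,P_t')\le\delta_t,\qquad D(W_{t-1},W_{t-1}')\le\ell\delta_t,\qquad
D(V_t,V_t')\le\ell\delta_t .
\]
\end{lemma}

\begin{theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold and suppose $\ell<1$. Then~\eqref{eq:rec} has a unique
fixed point, with prior covariance $S_\infty\succ0$ and gain $K_\infty$. Along every
orbit,
\[
\|S_t-S_\infty\|+\|K_t-K_\infty\|=O(q^t),\qquad q=\frac{1-\eta}{1-\eta\ell}<1 .
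\]
In addition, $\limsup_{t\to\infty}\|S_t-S_\infty\|^{N/t}\le\bar\xi_N+\ell$.
\end{theorem}

These two results are proved in Appendices~\ref{app:sens} and~\ref{app:conv}.

\subsection{Optimality}

The adversary in~\eqref{eq:rec} maximizes the present error only. The adversary
in~\eqref{eq:sdp} also counts the effect of the noise on later errors, so the two
problems can have different solutions. The optimality
theorem~\cite[Thm.~5]{JHY} presupposes a unique fixed point that
solves~\eqref{eq:sdp}. The following statement needs no such premise. It is a
filtering counterpart of the average-cost result of Ta\c{s}kesen, Iancu,
Ko\c{c}yi\u{g}it and Kuhn~\cite{TIKK} for linear-quadratic control.

\begin{proposition}\label{prop:opt}
Let Assumption~\ref{ass} hold, with arbitrary radii. Let $\mathfrak P$ be the set of
joint laws under which $x_0,w_0,v_0,\dots$ are independent, have their nominal means,
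and have laws in their Wasserstein balls. Then
\[
\inf_{\psi}\ \sup_{\mathbb P\in\mathfrak P}\ \limsup_{T\to\infty}\
\frac1T\sum_{t=0}^{T-1}\mathbb E_{\mathbb P}\|x_t-\psi_t(y_0,\dots,y_t)\|^2=\Tr P^*,
\]
where $\psi$ ranges over sequences of measurable estimators. The steady-state filter
attains the infimum.
\end{proposition}

See Appendix~\ref{app:opt} for the proof.

\section{A Counterexample}\label{sec:example}

Consider the data
\begin{equation}\label{eq:data}
\begin{gathered}
A=\begin{bmatrix}0&1&0\\0&0&12\\0&0&0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\end{bmatrix},\\
\hat W=\diag\bigl(36^2,\tfrac12,\tfrac12\bigr),\qquad\hat V=63^2,\qquad
\hat S_0=100\,I,\qquad\theta_v=\theta_0=1 .
\end{gathered}
\end{equation}
They satisfy Assumption~\ref{ass}, so Theorem~\ref{thm:contr} applies.

\begin{theorem}\label{thm:counter}
For the data~\eqref{eq:data}, the following hold.
\begin{enumerate}
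\item[(i)] If $\theta_w=\sqrt{97}$, the DRKF gain is $K_t=(k_t,0,0)^\top$, with
$k_t\le1/2$ for odd $t$ and $k_t\ge2/3$ for even $t\ge2$. None of $K_t$, $S_t$,
$P_t$ converges.
\item[(ii)] If $\theta_w=\sqrt{97}$, the recursion~\eqref{eq:rec} has at least three
fixed points.
\item[(iii)] For every $\theta_w>0$, no fixed point of~\eqref{eq:rec}
solves~\eqref{eq:sdp}.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:counter} for the proof. Parts (i) and (ii) refute assertion
(b). Part (iii) refutes~\cite[Cor.~3]{JHY} independently of convergence.

The example works by positive feedback with a delay. When the measured coordinate is
already very uncertain, extra noise there adds little to the posterior error. The
adversary then spends its budget on the hidden coordinates, and the shift carries
that noise, amplified, into the measured coordinate two steps later. When the
measured coordinate is less uncertain, the budget goes to it and little is stored.
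Thus a high level can persist at even times while a low level persists at odd times.

\section{Conclusions}

For observable systems with nondegenerate nominal noise, uniform contraction of the
$N$-step Riccati maps holds for all radii and has an elementary proof. It does not
imply convergence of the DRKF, which holds for small radii and can fail otherwise.
The gain from the stationary SDP need not be the limit of the time-varying gains,
but it is long-run minimax against independent noises with nominal means. We leave
open the problem of finding a sharp condition for convergence.

\appendix

\section{Proofs for the Least-Favorable Covariances}\label{app:stage}

\subsection{Proof of Lemma~\ref{lem:linear}}

Write $\hat Z=\hat Y^{1/2}$ and $Z_\mu=(I-\mu H)^{-1}\hat Z$. Diagonalizing $H$ shows
that $\|Z_\mu-\hat Z\|_F$ increases continuously from $0$ to $\infty$ on
$[0,1/\|H\|)$. Hence~\eqref{eq:response} determines $\mu$. The case $\theta=0$ is
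trivial, so let $\mu>0$. The function
\[
Z\mapsto\mu\Tr[HZZ^\top]-\|Z-\hat Z\|_F^2
\]
is strictly concave and is stationary at $Z_\mu$. Any $Z\ne Z_\mu$ with
$\|Z-\hat Z\|_F\le\theta$ therefore has $\Tr[HZZ^\top]<\Tr[HZ_\mu Z_\mu^\top]$, and
\eqref{eq:factor} gives the first claim. Finally, $(I-\mu H)^{-1}\succeq I$ implies
$\sigma_{\min}(Z_\mu)\ge\sigma_{\min}(\hat Z)$. \qed

\subsection{Proof of Lemma~\ref{lem:stage}}

Let $X=AP_{t-1}A^\top$. A maximizer exists by compactness. Fix one, with matrices
$G$ and $K$. By~\eqref{eq:joseph}, the affine function
\[
a(W,V)=\Tr[G^\top G(X+W)]+\Tr[K^\top KV]
\]
lies above the objective and has the same value and derivative at this maximizer.
As $\cA$ is convex, the maximizer also maximizes $a$ over $\cA$. By
Lemma~\ref{lem:linear}, $a$ has a unique maximizer over the product of the two
balls, and that point lies in $\cA$. So the two maximizers coincide. At every other
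point of $\cA$, the function $a$, and hence the objective, is strictly smaller. For
stage $0$, take $X=0$. \qed

\section{Proofs for Contraction and Convergence}

\subsection{Proof of Theorem~\ref{thm:contr}}\label{app:contr}

\emph{The constants.} As in~\cite{JHY}, the bounds
$\lv I\preceq\Gamma\preceq(\uv+\uw\|\cH\|^2)I$ give
\[
\Omega\succeq\frac{\sigma_{\min}(\cO)^2}{\uv+\uw\|\cH\|^2}\,I\succ0,\qquad
\|\cG\|\le\frac{\uw}{\lv}\|\cH\|,
\]
so $\|\alpha\|^2\|\Omega^{-1}\|\le\beta$. The first block column of $\cH$ is zero and
the first block of $\cR$ is $I$, so $L\succeq W_{t+N-1}\succeq\lw I$. Hence
$m_t\le\beta/\lw$.

\emph{The contraction.} Write $r=r_t$, $m=m_t$, $\xi=\xi(m)$ and
$c=1/(1+\sqrt{1+m})$. Then $\xi=c^2m=1-2c$. Let $B=\alpha\Omega^{-1/2}$, so that
$BB^\top\preceq mL$. For $Q\succ0$,
\[
r(e^sQ)=L+BU(s)B^\top,\qquad
U(s)=\bigl(I+e^{-s}\Omega^{-1/2}Q^{-1}\Omega^{-1/2}\bigr)^{-1},
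\]
and
\[
\dot U=U-U^2=\xi U+c^2I-(U-cI)^2\preceq\xi U+c^2I .
\]
Therefore
\[
\frac{d}{ds}\,r(e^sQ)\preceq\xi BUB^\top+c^2mL=\xi\,r(e^sQ),
\]
which says that $e^{-\xi s}r(e^sQ)$ is nonincreasing in $s$. Take $s=d_T(Q,Q')$.
Since $Q'\preceq e^sQ$ and $r$ preserves order,
$r(Q')\preceq r(e^sQ)\preceq e^{\xi s}r(Q)$. Exchanging $Q$ and $Q'$ proves the
contraction. The last claim follows from $\xi\bigl(4\rho/(1-\rho)^2\bigr)=\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}

Drop the time indices and let $\delta=\max\{D(S,S'),D(V,V')\}$. Monotonicity and
homogeneity of $\Psi$ give $D(P,P')\le\delta$.

\emph{Sensitivity of the gains.} Suppose $D(Y,Y')\le\delta$. Then
$-\delta Y'\preceq Y-Y'\preceq\delta Y'$, so $\|YY'^{-1}-I\|\le\delta\sqrt\chi$
whenever $Y'$ has condition number at most $\chi$. Let $(M,R)$ be either $(G,S)$ or
$(K,V)$. In both cases~\eqref{eq:kalman} gives
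\[
M'-M=(I-PP'^{-1})M'+M(RR'^{-1}-I).
\]
In the Schatten norm $\|M\|_4=\|M^\top M\|_F^{1/2}$, this implies
$\|M'-M\|_4\le\delta\sqrt\chi\,(\|M\|_4+\|M'\|_4)$. Put $H=M^\top M$ and
$H'=M'^\top M'$. By symmetry we may assume $\|H'\|_F\le\|H\|_F$. H\"older's
inequality for Schatten norms then yields
\begin{equation}\label{eq:H}
\|H'-H\|_F\le(\|M\|_4+\|M'\|_4)\,\|M'-M\|_4\le4\delta\sqrt\chi\,\|H\|_F .
\end{equation}

\emph{Sensitivity of the adversary.} Let $(Y,\theta,\lambda)$ be $(W,\theta_w,\lw)$
if $M=G$, and $(V,\theta_v,\lv)$ if $M=K$. By Lemma~\ref{lem:stage}
and~\eqref{eq:response}, $Y=ZZ^\top$ with
\[
Z=\hat Y^{1/2}+\theta\,\frac{HZ}{\|HZ\|_F},
\]
and likewise for $Y'$. By~\eqref{eq:tube}, the singular values of $Z$ and $Z'$ lie
in $[\sqrt\lambda,\sqrt{\chi\lambda}\,]$. In any normed space, the unit vectors along
$a$ and $b$ are at distance at most $2\|a-b\|/\|a\|$. Together with~\eqref{eq:H},
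this gives
\[
\|Z-Z'\|_F\le2\theta\,
\frac{\|H\|_F\|Z-Z'\|_F+\|H-H'\|_F\sqrt{\chi\lambda}}{\|H\|_F\sqrt\lambda}
\le2\vartheta\bigl(\|Z-Z'\|_F+4\delta\chi\sqrt\lambda\,\bigr).
\]
Since $\ell<1$ forces $\vartheta<1/18$, we get
$\|Z-Z'\|_F\le9\vartheta\delta\chi\sqrt\lambda$. Hence
\[
D(Y,Y')\le\frac{\|Y-Y'\|}{\lambda}
\le\frac{2\sqrt{\chi\lambda}}{\lambda}\,\|Z-Z'\|_F\le\ell\delta .
\]
In particular $D(V,V')\le\ell\delta$. As $\ell<1$, it follows that
$\delta=D(S,S')$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}

Take two orbits and $t>N$. Lemma~\ref{lem:sens} gives
\[
S_{t+1}\preceq(1+\delta_t)AP_t'A^\top+(1+\ell\delta_{t+1})W_t'
=(1+\delta_t)S_{t+1}'-(\delta_t-\ell\delta_{t+1})W_t',
\]
and the same holds with the orbits exchanged. The middle expression shows that
$\delta_{t+1}\le\max\{\delta_t,\ell\delta_{t+1}\}$, so $\delta_{t+1}\le\delta_t$. We
may therefore insert $W_t'\succeq\eta S_{t+1}'$, which follows from~\eqref{eq:tube}
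and~\eqref{eq:sbar}, into the last expression. The result is
$\delta_{t+1}\le\delta_t-\eta(\delta_t-\ell\delta_{t+1})$, that is,
\begin{equation}\label{eq:q}
\delta_{t+1}\le q\,\delta_t .
\end{equation}

Apply~\eqref{eq:q} and Lemma~\ref{lem:sens} to an orbit and its shift by one step.
The increments of $S_t$, $W_t$ and $V_t$ are $O(q^t)$, so these sequences converge at
that rate to positive definite limits. By~\eqref{eq:kalman}, $P_t$ and $K_t$ converge
at the same rate. The inequalities expressing maximality in~\eqref{eq:rec} pass to
the limit, so the limit is a fixed point. Applying~\eqref{eq:q} to two fixed points
shows that they coincide.

For the last claim, let the primed orbit be the fixed point. By
Lemma~\ref{lem:sens} and~\eqref{eq:q}, corresponding noise covariances in $r_t$ and
$r_t'$ satisfy $D\le\ell\delta_t$. Each Kalman step is order-preserving and
homogeneous in all its covariances jointly, so
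$D(r_t(S_\infty),r_t'(S_\infty))\le\ell\delta_t$. Theorem~\ref{thm:contr} and the
triangle inequality give
\[
\log(1+\delta_{t+N})\le\bar\xi_N\log(1+\delta_t)+\log(1+\ell\delta_t).
\]
Since $\delta_t\to0$, we obtain $\delta_{t+N}\le(\bar\xi_N+\ell+o(1))\delta_t$. \qed

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

We use the classical steady-state Kalman theorem~\cite[Ch.~4]{AM}. For observable
$(A,C)$ and fixed $W,V\succ0$, the iteration $P\mapsto\Psi(APA^\top+W,V)$ converges
from every $P\succeq0$ to its unique positive semidefinite fixed point $\Pi(W,V)$,
and there $F=GA$ has spectral radius below one.

If $(P,W,V)$ is feasible in~\eqref{eq:sdp}, this iteration increases from $P$, so
$P\preceq\Pi(W,V)$. Thus~\eqref{eq:sdp} amounts to maximizing $\Tr\Pi$ over $\cA$.
The operator $E\mapsto E-FEF^\top$ is invertible, so $\Pi$ is smooth by the implicit
function theorem. In particular a solution exists, and $P^*=\Pi(W^*,V^*)$.

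Take $F,G,K$ at $(W^*,V^*)$, so that $K=K^*$, and let $\Lambda\succeq I$ solve
$\Lambda=I+F^\top\Lambda F$. By~\eqref{eq:joseph},
\[
P^*=FP^*F^\top+GW^*G^\top+KV^*K^\top,\qquad
d\Pi=F\,d\Pi\,F^\top+G\,dW\,G^\top+K\,dV\,K^\top .
\]
Multiplying by $\Lambda$ and taking traces shows that the linear function
$b(W,V)=\Tr[\Lambda(GWG^\top+KVK^\top)]$ has the same value and derivative as
$\Tr\Pi$ at $(W^*,V^*)$. Hence $b\le\Tr P^*$ on the convex set $\cA$. By
Lemma~\ref{lem:linear}, the same bound holds on the product of the two balls.

Let $\mathbb P\in\mathfrak P$ have noise covariances $\tilde W_t,\tilde V_t$. The
second moment $\Xi_t$ of the error of the steady-state filter satisfies
$\Xi_{t+1}=F\Xi_tF^\top+G\tilde W_tG^\top+K\tilde V_{t+1}K^\top$. Therefore
\[
\Tr[\Lambda\Xi_{t+1}]\le\Tr[\Lambda\Xi_t]-\Tr\Xi_t+\Tr P^* .
\]
Summing gives $\sum_{t<T}\Tr\Xi_t\le T\Tr P^*+\Tr[\Lambda\Xi_0]$, which is the upper
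bound. For the lower bound, take the nominal law for $x_0$ and Gaussian noises with
nominal means and constant covariances $(W^*,V^*)$. The ordinary Kalman filter is
then optimal at every time, and its error tends to $\Tr P^*$. \qed

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Throughout, $\theta_w>0$. By Lemma~\ref{lem:stage}, $V_t=64^2=4096$ at every stage.

\emph{Diagonal structure.} For any symmetric $P$,
\[
X=APA^\top=\begin{bmatrix}P_{22}&12P_{23}&0\\12P_{23}&144P_{33}&0\\0&0&0\end{bmatrix}.
\]
Suppose that $J=\diag(1,\pm1,\pm1)$ commutes with $X$. Then $W\mapsto JWJ$ preserves
the stage problem, so by uniqueness $J$ commutes with the maximizer and with the next
prior and posterior. In particular, a diagonal $X$ produces diagonal matrices. This
also applies at stage $0$, so the DRKF orbit is diagonal. Moreover, $\diag(1,1,-1)$
always commutes with $X$. Any orbit therefore has $P_{23}=0$ after one step and is
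diagonal after two. So all fixed points are diagonal.

\emph{One stage.} Let $X$ be diagonal with first entry $z\ge0$. Then
$K=(1-g,0,0)^\top$ and $G=\diag(g,1,1)$, where $g=4096/(4096+z+W_{11})$. By
Lemma~\ref{lem:stage},
\begin{equation}\label{eq:W}
W=\diag\bigl(\sigma^2,\tfrac12\tau^2,\tfrac12\tau^2\bigr),\qquad
\sigma=\frac{36}{1-\mu g^2},\qquad\tau=\frac1{1-\mu},
\end{equation}
for some $\mu\in(0,1)$, and $(\sigma,\tau)$ lies on the arc
\begin{equation}\label{eq:arc}
(\sigma-36)^2+(\tau-1)^2=\theta_w^2,\qquad\sigma>36,\quad\tau>1 .
\end{equation}
Eliminating $\mu$ and solving for $z$ gives
\begin{equation}\label{eq:gz}
g^2=\frac{1-36/\sigma}{1-1/\tau},\qquad z=4096\Bigl(\frac1g-1\Bigr)-\sigma^2 .
\end{equation}
As $\tau$ increases along the arc, $\sigma$ and $g$ decrease, so $z$ increases
strictly and continuously. Inverting, $f(z):=\tau^2$ is a continuous increasing
function of $z\ge0$, and the gain $k(z):=1-g$ is increasing too.

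For $\theta_w=\sqrt{97}$ we have $1<f<121$. The arc contains $(45,5)$ and $(40,10)$,
and~\eqref{eq:gz} gives the following values.
\[
\begin{array}{c|cccc}
(\sigma,\tau)&g&z&f(z)&k(z)\\\hline
(45,5)&1/2&2071&25&1/2\\
(40,10)&1/3&6592&100&2/3
\end{array}
\]

\emph{Part (i).} Put $z_t=(P_{t-1})_{22}$, so that $k_t=k(z_t)$ for $t\ge1$. The
measurement update changes only the first diagonal entry. Hence
$(P_t)_{33}=\tfrac12f(z_t)$, and
\[
z_{t+2}=72f(z_t)+\tfrac12f(z_{t+1})\qquad(t\ge1).
\]
By the table and the monotonicity of $f$,
\[
z_t\le2071\ \Longrightarrow\ z_{t+2}<1861<2071,\qquad
z_t\ge6592\ \Longrightarrow\ z_{t+2}>7200>6592 .
\]
At stage $0$ we have $100\,I\preceq S_0\preceq121\,I$, so $z_1\le121$ and
$z_2\ge14400$. By induction, $z_t\le2071$ for odd $t$ and $z_t\ge6592$ for even
$t\ge2$. This gives the bounds on $k_t$. Since
$z_{t+1}=(P_t)_{22}=(S_t)_{22}$, the covariances do not converge either.

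\emph{Part (ii).} Let $\phi(s)=4096\,s/(4096+s)$. For any $(\sigma,\tau)$ on the
arc~\eqref{eq:arc}, the matrix
\[
P(\sigma,\tau)=\diag\bigl(\phi(\sigma^2+\tfrac{145}2\tau^2),\
\tfrac{145}2\tau^2,\ \tfrac12\tau^2\bigr)
\]
is the unique diagonal solution of $P=\Psi(APA^\top+W,4096)$ with
$W=\diag(\sigma^2,\tfrac12\tau^2,\tfrac12\tau^2)$. It is a fixed point
of~\eqref{eq:rec} when this $W$ is the adversary's response, that is, when
$z=\tfrac{145}2\tau^2$ satisfies $z=\tfrac{145}2f(z)$. The continuous function
$\tfrac{145}2f(z)-z$ is positive at $0$, negative at $2071$, positive at $6592$ and
negative for large $z$. It has at least three zeros, and they give distinct fixed
points.

\emph{Part (iii).} Let $\theta_w>0$ be arbitrary. Each $P(\sigma,\tau)$ is feasible
in~\eqref{eq:sdp}, and every fixed point has this form. At a fixed point
$\phi'(\sigma^2+\tfrac{145}2\tau^2)=g^2$, so the gradient of
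$\Tr P(\sigma,\tau)=\phi(\sigma^2+\tfrac{145}2\tau^2)+73\tau^2$ is
\[
2\bigl(g^2\sigma,\ (73+\tfrac{145}2g^2)\,\tau\bigr).
\]
By~\eqref{eq:W}, the normal to the arc at that point is
$(\sigma-36,\tau-1)=\mu\,(g^2\sigma,\tau)$. These two vectors are not parallel. A
small move along the arc therefore gives a feasible point of~\eqref{eq:sdp} with
strictly larger trace. \qed

\end{document}
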